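# Conservative Contextual Bandits: The Minimax Regret of Every Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative contextual bandit algorithm must keep its cumulative cost within a factor $1+\alpha$ of a baseline's at all times. Deb, Ghavamzadeh and Banerjee gave upper bounds for this problem with general function classes and adversarial contexts. We determine how far such bounds can be improved for each class separately. Let $V(m,\kappa)$ be the *unconstrained* minimax regret over $m$ rounds when the baseline's known cost is at most $\kappa$. Up to logarithmic factors and an additive $\tilde O(1/\alpha)$, the conservative minimax regret is

$$V(T,1)+\sup_{m\le T,\ \kappa\le1}\ \frac{V(m,\kappa)}{m}\min\Big\{T,\frac{V(m,\kappa)}{\alpha\kappa}\Big\}.$$

For a ball of radius $B$ in a high-dimensional neural tangent space, with optimal cumulative cost at most $L$, the rate is $\tilde\Theta\big((KL)^{1/4}(BT)^{1/2}+(K/\alpha)^{1/3}(BT)^{2/3}\big)$, capped at $T$. The price of conservatism therefore grows polynomially with the horizon. When $L=0$ it is multiplicative rather than additive.

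**Keywords:** Conservative Bandits, Lower Bounds, First-Order Regret, Kernel Bandits

## 1 Introduction

A learner that replaces a deployed policy is often required never to fall far behind it. Wu et al. (2016) formalized this for multi-armed bandits, and Kazerouni et al. (2017) for linear contextual bandits. Deb et al. (2025) treated general function classes through an online regression oracle with regret $\mathrm{Reg}_{\rm Sq}$. Ignoring confidence terms, their bound for C-SquareCB is

$$O\Big(\sqrt{KT\,\mathrm{Reg}_{\rm Sq}(T)}+\frac{K\,\mathrm{Reg}_{\rm Sq}(T)}{\alpha y_l(\Delta_l+\alpha y_l)}\Big),$$

where $y_l$ and $\Delta_l$ bound the baseline's cost and gap from below. They also give first-order and neural versions.

They observe that their second term depends on the horizon, in contrast to the linear case. Existing lower bounds do not say whether this is necessary. Those of Wu et al. (2016) and Yang et al. (2022) concern a fixed baseline in problems with $\sqrt T$ regret, and give a price independent of $T$.

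We show that, with adversarial contexts, the price is determined by the unconstrained regret curve of the class. Our contributions are as follows.

1. **Lower bound for every class:** We turn any hard unconstrained instance into a hard conservative one, using a baseline whose known cost reveals nothing (Theorem 3.1).
2. **Matching reduction:** A wrapper around any unconstrained learner attains the lower bound up to logarithms. It needs no bound on the baseline's cost or gap (Theorem 4.1).
3. **Neural tangent classes:** We find the minimax rate in $T,K,B,L$ and $\alpha$ (Theorem 5.1) and show that the price can be multiplicative (Corollary 5.2). The rate $T^{2/3}\alpha^{-1/3}$ is necessary even with i.i.d. contexts (Proposition 5.3).

Appendix A discusses earlier work and the ideas taken from it.

## 2 Problem Formulation

**Contextual Bandits:** Fix a class $\mathcal H$ of $[0,1]$-valued functions. In round $t$ the learner receives an *input*, consisting of contexts $x_{t,1},\dots,x_{t,K}$ and the baseline's expected cost $c_t\in[0,1]$. It picks $a_t\in\{0,\dots,K\}$, where $0$ is the baseline.

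**Assumption 1 (Realizability).** An *environment* is a function $h\in\mathcal H$ and a rule that, given past actions and observations, produces the next input or stops. Put $h_t(0)=c_t$ and $h_t(a)=h(x_{t,a})$ for $a\ge1$. The learner observes $y_t\sim\mathrm{Ber}(h_t(a_t))$ if $a_t\ne0$, and $y_t=c_t$ otherwise.

Randomized environments are mixtures of these. Other cost distributions on $[0,1]$ reduce to Bernoulli ones by randomized rounding.

**Definition 2.1 (Regret).** Let $h_t^*=\min_{0\le a\le K}h_t(a)$ and $L^*=\sum_th^*_t$. The regret is $\sum_t(h_t(a_t)-h_t^*)$. We write $V(m,\kappa)$ for the minimax expected regret over environments with at most $m$ rounds and all $c_t\le\kappa$, and $V(T)=V(T,1)$.

Always playing the baseline shows that $V(m,\kappa)\le m\kappa$.

**Conservative Contextual Bandits:** Throughout, $T\ge2$, $\alpha\in(0,1]$ and $\delta\in(0,1/32]$.

**Definition 2.2 (Performance Constraint).** A learner is *safe* if, in every environment with at most $T$ rounds, with probability at least $1-\delta$,

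$$\sum_{i\le t}h_i(a_i)\le(1+\alpha)\sum_{i\le t}c_i\qquad\text{for all }t.\tag{1}$$

We write $V_\alpha(T)$ for the minimax expected regret of safe learners. The quantities $V^L(T)$ and $V^L_\alpha(T)$ are defined in the same way over environments in which $L^*\le L$ surely.

For a function $U(m,\kappa)$, define

$$\Phi_\alpha[U](T)=\sup_{1\le m\le T,\ 0<\kappa\le1}\ \frac{U(m,\kappa)}{m}\min\Big\{T,\frac{U(m,\kappa)}{\alpha\kappa}\Big\}.\tag{2}$$

**Remark 2.1 (The baseline).** In Deb et al. (2025) the baseline is one of the arms, and its value under $h$ is announced. Our upper bounds apply to that model with $K+1$ arms, since the learner can ignore the baseline's context. The models coincide if, for each $c$, some context has value $c$ under every $h\in\mathcal H$. Such contexts can be added to any class without changing its online regression regret. The lower bounds of Section 5 do not need them.

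## 3 Lower Bound for Every Class

Formula (2) has a simple reading. Beating a baseline with gap about $V/m$ takes about $m$ trials and loses about $V$ along the way. The constraint releases at most $\alpha\kappa$ per round, so the trials are spread over $V/(\alpha\kappa)$ rounds. Each round spent waiting costs the gap.

**Theorem 3.1 (Lower Bound).** *For every $\mathcal H$ and $K$,*

$$V_\alpha(T)\ \ge\ \max\big\{V(T),\ 2^{-14}\,\Phi_\alpha[V](T)-4/\alpha\big\}.$$

**Remark 3.1 (Dependence on the horizon).** Suppose $V(m)\asymp m^p$ with $1/2\le p<1$. Taking $\kappa=1$ and $m\asymp(\alpha T)^{1/p}$ gives $\Phi_\alpha[V](T)\gtrsim T^{2-1/p}\alpha^{1-1/p}$ for $\alpha^{-1}\le T\le\alpha^{-1/(1-p)}$. The familiar $1/\alpha$ is the case $p=1/2$. In general,

$$\sup_T\Phi_\alpha[V](T)=\frac1\alpha\,\sup_{m,\kappa}\frac{V(m,\kappa)^2}{m\kappa}.$$

So this term is bounded in $T$ exactly when the class has first-order regret $O(\sqrt{m\kappa})$.

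**Remark 3.2 (The additive term).** A term of order $1/\alpha$ is unavoidable once $|\mathcal H|\ge2$. Suppose $h(x)+\varepsilon=c=h'(x)-\varepsilon$, and show $x$ on every arm with baseline cost $c$. Under $h'$, playing an arm before round $\varepsilon/\alpha$ violates (1). Until it plays an arm, the learner cannot tell $h$ from $h'$. Hence $V_\alpha(T)\ge(1-\delta)\varepsilon\min\{T,\varepsilon/\alpha-1\}$.

*Proof of Theorem 3.1.* Clearly $V_\alpha(T)\ge V(T)$. Fix $m$ and $\kappa$ with $V=V(m,\kappa)>0$, and let $\phi$ be the corresponding term of (2).

1. **A hard prior.** Represent a learner by assigning to each history the product of the probabilities of its own actions along that history. These vectors form a convex set that is compact in the product topology. Expected regret in a fixed environment is a linear function of finitely many coordinates.

   Fan's (1953) theorem gives $\min_x\sup_yf=\sup_y\min_xf$ for a biaffine $f$ on convex sets that is continuous in $x$, when $x$ ranges over a compact set. Thus some learner attains $V$, and some finitely supported prior forces Bayes regret at least $v=V/2$. Pad its environments to exactly $m$ rounds.

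2. **Stalling.** The next lemma is proved in Appendix B.

   **Lemma 3.2.** *Let $\nu$ be a finitely supported prior on $m$-round environments with all $c_s\le\kappa$. Suppose every learner has Bayes regret at least $v$. Suppose also that some learner, started at any point of any of these environments, has expected remaining regret at most $4v$. If*
   $$v^2\ge2^{14}m\kappa,\qquad 2m\le T'\le T,\qquad 16\alpha\kappa T'\le v,$$
   *then every safe learner has expected regret at least $vT'/(128m)$ in some environment.*

3. **Choosing the horizon.** If $v^2<2^{14}m\kappa$, then $\phi\le2^{16}/\alpha$ and there is nothing to prove. Otherwise $v\ge2^{14}$, because $v\le m\kappa$. Set $T'=\min\{T,\lfloor v/(16\alpha\kappa)\rfloor\}$, so that $\phi\le64VT'/m$.

   If $T'<2m$, then $\phi\le128V\le128V_\alpha(T)$. If $T'\ge2m$, the minimax learner satisfies the second hypothesis of Lemma 3.2, and so $V_\alpha(T)\ge VT'/(256m)\ge2^{-14}\phi$. ∎

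## 4 Reduction to Unconstrained Bandits

We now show that Theorem 3.1 is tight up to logarithms. Fix $L\in[0,\infty]$.

**Assumption 2 (Base Learners).** For all $m\le T$ and $\kappa\le1$, a learner $\mathsf{Alg}_{m,\kappa}$ has expected regret at most $U(m,\kappa)\le m\kappa$ in every environment with at most $m$ rounds, all $c_t\le\kappa$, and $L^*\le L$.

The algorithm hands a random fraction of the rounds to a base learner and plays the baseline in the others. The fraction depends on how much slack in (1) has been certified. If the baseline is poor, the sampled rounds earn slack and the algorithm moves up a level.

> **Algorithm 1: C-Ladder**
>
> Let $\ell=\log(T/\delta)$ and $W_j=2^{j+7}\ell$. For each $\kappa=2^{-i}$ with $0\le i<\lceil\log_2T\rceil$, run a separate copy of the procedure below on the rounds with $c_t\in(\kappa/2,\kappa]$. In all other rounds play the baseline.
>
> A copy runs in stages and starts at level $0$. Within a stage, $I$ is the running sum of $\alpha c_t$.
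>
> **Level $0$.** Play the baseline until $I\ge W_1$, then move to level $1$.
>
> **Level $j\ge1$.** Put $W=W_j$.
> 1. Let $m\le T$ be the largest integer with $U(m,\kappa)\le W/128$ and $m\kappa\ell\le W^2/2^{12}$.
> 2. Let $n=\min\{T,\lceil4W/(\alpha\kappa)\rceil\}$. Set $q=1$ if $m\ge n$, and $q=m/(8n)$ otherwise.
> 3. Start a fresh $\mathsf{Alg}_{m,\kappa}$. *Sample* each round independently with probability $q$ and let $\mathsf{Alg}_{m,\kappa}$ play it. In unsampled rounds play the baseline.
> 4. Let $G$ be the running sum of $c_t-y_t$ over the sampled rounds of the stage. After each round, end the stage by the first rule that applies, if any:
>    - if $G\le-W/4$, move to level $j-1$;
>    - if $\max\{G,I\}\ge2W$, move to level $j+1$;
>    - if $m$ rounds have been sampled, move to level $j-1$.

The value $m=1$ always meets the conditions in line 1.

**Theorem 4.1 (Regret Bound for C-Ladder).** *Under Assumptions 1 and 2, in environments with $L^*\le L$, C-Ladder is safe and has expected regret*

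$$O\Big(\log^2T\cdot\Big(\sup_{m\le T,\,\kappa\le1}U(m,\kappa)+\Phi_\alpha[U](T)+\frac{\log(T/\delta)}{\alpha}\Big)\Big).$$

*If all $c_t\ge y_l$, both suprema may be restricted to $\kappa\ge y_l$. Taking $L=\infty$ and $U=V$, and using Theorem 3.1, every class satisfies*

$$V_\alpha(T)+\tfrac1\alpha=\tilde\Theta\big(V(T)+\Phi_\alpha[V](T)+\tfrac1\alpha\big),$$

*where the hidden factors depend only on $\log T$ and $\log(1/\delta)$.*

**Remark 4.1 (Regression oracles).** Given a log-loss oracle with regret $\mathrm{Reg}_{\rm KL}\ge1$ and a known bound $L'\ge L^*$, FastCB has expected regret $O(\sqrt{KL'\mathrm{Reg}_{\rm KL}}+K\mathrm{Reg}_{\rm KL})$ (Foster and Krishnamurthy, 2021, Theorem 1). Use it with $L'=\min\{L,m\kappa\}$, or play the baseline if $m\kappa$ is the smaller bound. Then $U^2=O(Km\kappa\,\mathrm{Reg}_{\rm KL})$, and C-Ladder has regret $\tilde O(\sqrt{KL\,\mathrm{Reg}_{\rm KL}}+K\mathrm{Reg}_{\rm KL}/\alpha)$. This removes the factor $1/(y_l(\Delta_l+\alpha y_l))$ from the bound stated for C-FastCB.

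**Remark 4.2 (Order of sampling).** The coin is tossed before the base learner draws its action. A test that saw the proposed action would bias the accepted actions, and Assumption 2 would no longer apply.

*Proof of Theorem 4.1.* The lemmas are proved in Appendix C.

1. **Performance Constraint.**

   **Lemma 4.2.** *With probability at least $1-\delta$, every copy satisfies (1) on its own rounds.*

   Adding these inequalities and the remaining baseline rounds gives (1).

2. **Number of Stages.**

   **Lemma 4.3.** *A copy uses only levels $j\le\log_2T$, and runs at most $8/3$ stages at each level in expectation.*

3. **Bounding the Final Regret.**

   **Lemma 4.4.** *Conditionally on the past, the expected regret of a stage is $O(\sup U+\Phi_\alpha[U](T)+\ell/\alpha)$. Only the copy's own $\kappa$ enters the suprema.*

   There are $O(\log^2T)$ stages in expectation. Rounds assigned to no copy have $c_t\le1/T$ and contribute at most $1$. If all $c_t\ge y_l$, copies with $\kappa<y_l$ are never used. ∎

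## 5 Neural Tangent and Other Kernel Classes

Let $k$ be a kernel with $k(x,x)\le1$. Let $\mathcal H$ consist of the functions of RKHS norm at most $B$, clipped to $[0,1]$. The lower bounds use a variant of the Gram matrix assumption of Deb et al. (2025).

**Assumption 3 (Gram Matrix).** Some $KT+1$ contexts have Gram matrix at least $\lambda_0(\mathbf I+\mathbf 1\mathbf 1^\top)$, and $\lambda_0B^2\ge2$.

The normalized two-layer ReLU neural tangent kernel equals $1$ on equal unit vectors and $1/(2\pi)$ on orthogonal ones (Bietti and Mairal, 2019). In input dimension at least $KT+1$ it therefore has $\lambda_0=1/(2\pi)$. The linear kernel has $\lambda_0=1/2$, using the contexts $(e_0+e_i)/\sqrt2$.

**Theorem 5.1 (Minimax Regret for Kernel Classes).** *Let $K\ge2$ and $0\le L\le T$, and let Assumption 3 hold with constant $\lambda_0$. Then*

$$V^L_\alpha(T)=\tilde\Theta\Big(\min\big\{T,\ (KL)^{1/4}(BT)^{1/2}+(K/\alpha)^{1/3}(BT)^{2/3}\big\}\Big).$$

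*The lower bound loses no logarithm. Its baseline is a fixed context with constant gap and constant cost at least $L/(4T)$.*

For $L=T$ the second term dominates until $T\approx KB^2/\alpha^4$. For $L=0$ it dominates at every horizon.

**Corollary 5.2 (A Multiplicative Price).** *Under Assumption 3, for $K\ge2$ and $T\ge KB^2/\alpha$,*

$$V^0(T)\le3\big((K+1)BT\big)^{2/3}\qquad\text{and}\qquad V^0_\alpha(T)\ge c\,(\lambda_0K/\alpha)^{1/3}(BT)^{2/3},$$

*where $c>0$ is universal. Hence, if Assumption 3 holds for all $T$, there is no bound $V^0_\alpha(T)\le C\,V^0(T)+f(\alpha)$ with $C$ independent of $\alpha$ and $T$.*

The baseline's cost in these instances decreases with $T$, so this is consistent with additive bounds that depend on $1/y_l$.

The exponents are not an artifact of adaptive contexts.

**Proposition 5.3 (I.i.d. Contexts).** *There is a universal $c>0$ such that the following holds whenever $\log T\le\alpha T$ and $\alpha^4T\log^2T\le c$. For every safe learner there is an instance with one arm, baseline cost $1/2$, i.i.d. contexts in the unit ball of $\mathbb R^{d+2}$ for some $d=d(T,\alpha)$, and a linear $h$ of norm at most $1$, on which the expected regret is at least $c\,T^{2/3}(\alpha\log^2T)^{-1/3}$.*

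**Remark 5.1 (The norm bound).** The neural bounds of Deb et al. (2025) are of order $\sqrt T$ and display no dependence on $h$. They cannot hold uniformly in $h$, because a Gram matrix assumption restricts only the contexts. Take distinct contexts and baseline cost $1/2$, and draw the other arm's value independently from $\{1/4,3/4\}$ in each round. Every learner then has expected regret $T/8$. A complexity parameter such as $B$ is needed.

The proofs for this section are in Appendix D.

## 6 Conclusion

With adaptive contexts and known baseline costs, the unconstrained first-order regret curve of a class determines its conservative minimax regret up to logarithms. The additive price $1/\alpha$ is specific to square-root curves. For neural tangent classes it becomes $T^{2/3}\alpha^{-1/3}$.

We have not determined the exact logarithmic factors, or a class-by-class formula for oblivious contexts. C-Ladder is as efficient as its base learner, but the base learner used in Theorem 5.1 is inefficient and knows $L$.

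## A Related Works

**Lower Bounds.** Wu et al. (2016) proved a price of order $K/(\alpha\mu_0)$ for multi-armed bandits with baseline reward $\mu_0$. The closest work to ours is Yang et al. (2022). From an unconstrained lower bound $\xi\sqrt T$ they derive a price $\xi^2\Delta_0/(\alpha\mu_0(\alpha\mu_0+\Delta_0))$ for a fixed baseline with gap $\Delta_0$. The idea of viewing the non-baseline rounds as an unconstrained learner is theirs.

For an arbitrary class, a baseline with known value and prescribed gap reveals the optimal value, which may make the instance easy. Playing the baseline may also let the learner skip hard contexts. Lemma 3.2 removes both obstacles and applies to every regret curve.

**Conservative Algorithms.** Kazerouni et al. (2017), Garcelon et al. (2020), Du et al. (2021), Yang et al. (2022) and Deb et al. (2025) fall back on the baseline when a budget test fails. Recent work treats uncertain baselines (Cheng, 2026) and dueling feedback (Deb et al., 2026). Additive guarantees against a favored comparator are studied by Lattimore (2015) and Hu et al. (2026). Our levels resemble the phased aggression of Even-Dar et al. (2008), and our sampling follows label-efficient prediction (Cesa-Bianchi et al., 2005).

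**Dimension-Free Bandits.** The unconstrained exponent $T^{3/4}$ is due to Abe et al. (2003), and Foster and Rakhlin (2020) extended it to kernels. Our block prior is the standard construction for such bounds. The base learner in Appendix D combines FastCB with mistake-indexed experts (Ben-David et al., 2009), defensive forecasting (Vovk et al., 2005), and the idea of ignoring small disagreements (Amortila et al., 2024).

## B Proof of Lemma 3.2

Playing the baseline shows that $v\le m\kappa$, so $v\ge2^{14}$. Put $g=v/(4m)$.

**Construction.** Draw an *inner* environment from $\nu$. Let $\mathcal F_s$ be its history up to and including its $s$-th input, and let $\bar h_s=\mathbb E[h_s^*\mid\mathcal F_s]$. The learner's action probabilities cancel in Bayes' rule. So $\bar h_s$ is the same function of the history for every learner, and is unchanged if we also condition on the learner's random seed $\omega$. Define

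$$c'_s=\min\{c_s,\ \bar h_s+g\}.$$

The *outer* environment shows the $s$-th inner contexts with baseline cost $c'_s$.

- If $c'_s<c_s$ and the learner plays the baseline, the round is *stalled*, and the same input is shown again.
- Otherwise the round *advances*. The action is passed to the inner environment and the observation is returned.

In an advancing round the chosen action has the same cost in both games. The outer environment stops after $T'$ rounds or $m$ advancing rounds, whichever comes first.

Fix a safe learner, and let $\sigma\le m$ be the number of advancing rounds. The number of rounds stalled at input $s$ and the event $\{s\le\sigma\}$ are functions of $(\mathcal F_s,\omega)$.

**Stalling is costly.** A stalled round has outer regret at least $c'_s-h^*_s$, whose conditional mean is $g$. Advancing rounds have nonnegative regret. If $\sigma<m$, at least $T'/2$ rounds are stalled. So the outer Bayes regret is at least

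$$\frac{gT'}{2}\,\mathbb P(\sigma<m).\tag{3}$$

It remains to show that $\mathbb P(\sigma<m)\ge1/16$.

**An inner learner.** Index the advancing rounds by $s$, and put $\hat D_s=\sum_{i\le s}(y_i-c'_i)$. Say that an *alarm* occurs if $\hat D_s>v/8$ for some $s\le\sigma$. Let $\tau$ be the first such $s$, or $\sigma$ if there is none.

Consider the inner learner that simulates the outer game for $\tau$ advancing rounds and then switches to the learner with remaining regret at most $4v$. The event $\{s\le\tau\}$ is determined by $(\mathcal F_s,\omega)$, and $\bar h_s\ge c'_s-g$. Hence

$$\mathbb E\sum_{s\le\tau}(h_s(a_s)-h^*_s)=\mathbb E\sum_{s\le\tau}(y_s-\bar h_s)\le\mathbb E\hat D_\tau+gm\le\frac v8+1+\frac v4\le\frac v2.$$

Its total Bayes regret is at least $v$, so $v\le v/2+4v\,\mathbb P(\tau<m)$. Thus $\mathbb P(\tau<m)\ge1/8$.

**Alarms are rare.** Stalled rounds incur no excess cost over the baseline. So when (1) holds in the outer game, for all $s\le\sigma$,

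$$\sum_{i\le s}(h_i(a_i)-c'_i)\le\alpha\kappa T'\le\frac v{16},\qquad\text{and hence}\qquad\sum_{i\le s}h_i(a_i)\le2m\kappa.$$

The martingale

$$M_s=\sum_{i\le s\wedge\sigma}(y_i-h_i(a_i))\,\mathbf 1\Big\{\sum_{i'\le i}h_{i'}(a_{i'})\le2m\kappa\Big\}$$

has variance at most $2m\kappa$. An alarm together with (1) forces $\max_sM_s>v/16$. By Kolmogorov's inequality,

$$\mathbb P(\text{alarm})\le\delta+512\,m\kappa/v^2\le1/16.$$

If $\tau<m$, then either an alarm occurs or $\sigma<m$. Therefore $\mathbb P(\sigma<m)\ge1/16$, and (3) is at least $vT'/(128m)$. Safety was used only in the outer environments. ∎

## C Proof of Regret Bound for C-Ladder

Consider a stage at level $j\ge1$, and condition on the past at its start. Over its sampled rounds, define the running sums

$$H=\sum h_t(a_t),\qquad M=\sum(h_t(a_t)-y_t),\qquad R=\sum(h_t(a_t)-h^*_t).$$

Fix all randomness except the base learner's seed and the noise in its own observations. The inputs it receives then form an environment with the same $h$, at most $m$ rounds, all $c_t\le\kappa$, and $L^*\le L$. So at the end of the stage,

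$$\mathbb ER\le U(m,\kappa)\le W/128.\tag{4}$$

Also, $W\ge256\ell\ge256$, and $-W/4-1\le G\le2W+1$ throughout the stage.

*Proof of Lemma 4.2.* For $y\sim\mathrm{Ber}(p)$ and $\eta\ge0$ we have $\mathbb Ee^{\eta(p-y)}\le e^{\eta^2p/2}$. Hence $e^{\eta M-\eta^2H/2}$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$, we have $M\le\eta H/2+\ell/\eta$ throughout the stage.

Take $\eta=32\ell/W\le1/8$. Since $H\le m\kappa-G+M\le m\kappa+W/2+M$,

$$\tfrac{15}{16}M\le\frac{16\ell m\kappa}{W}+8\ell+\frac W{32}\le\frac{17W}{256},$$

so $M\le W/8$. There are at most $T$ nonempty stages over all copies, so this holds in all of them with probability at least $1-\delta$.

On that event, let $Z=\sum((1+\alpha)c_t-h_t(a_t))$ be the slack of a copy. We show by induction that a stage at level $j\ge1$ starts with $Z\ge W_j$, and a stage at level $0$ starts with $Z\ge0$.

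At level $0$ the slack only increases, and a completed stage adds at least $W_1$. At level $j\ge1$ the slack has changed by $I+G-M\ge-W/2$ at every moment. It therefore stays at least $W/2$, which covers a move down. On a move up, the change is at least $2W-W/4-W/8\ge W$. Thus $Z\ge0$ always. ∎

*Proof of Lemma 4.3.* A move up from level $j\ge1$ requires $2W_j\le T$, which bounds the levels.

We next show that a stage is followed by a lower one with probability at most $1/4$. Since $h^*_t\le c_t$, we have $-G\le R-M$ and $H\le m\kappa+R$. By (4) and the inequalities of Markov and Kolmogorov,

$$\mathbb P(\min G\le-W/4)\le\frac{8\,\mathbb ER}{W}+\frac{64\,\mathbb EH}{W^2}\le\frac1{16}+\frac1{64}+\frac1{2W}\le\frac18.$$

Each round adds more than $\alpha\kappa/2$ to $I$, so the stage lasts at most $n$ rounds. If $q<1$, it samples $m$ rounds with probability at most $qn/m=1/8$. If $q=1$, sampling $m\ge n$ rounds means that $I\ge2W$ or that the game is over. This gives the bound $1/4$.

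Let $J_k$ be the level of the $k$-th stage, with $J_k=\infty$ if there is none. Fix $j$ and put $F(i)=\min\{1,2^{j-i}\}$. Given the past with $J_k=i<\infty$, the mean of $F(J_{k+1})$ is at most $\frac14F(i-1)+\frac34F(i+1)$. This is at most $F(i)$, and equals $F(i)-3/8$ when $i=j$. Summing over $k$ bounds the expected number of stages at level $j$ by $8/3$. ∎

*Proof of Lemma 4.4.* A stage at level $0$ has regret at most $\sum c_t\le W_1/\alpha+1$. At higher levels, the sampled rounds contribute at most $U(m,\kappa)$. This settles the case $q=1$.

Suppose $q<1$. The gap $\Delta_t=c_t-h^*_t\ge0$, and whether round $t$ belongs to the stage, are determined before its coin is tossed. Since $\mathbb EM=0$,

$$\mathbb E\sum_{\text{unsampled}}\Delta_t\le\frac1q\,\mathbb E\sum_{\text{sampled}}\Delta_t=\frac{\mathbb E[G-M+R]}{q}\le\frac{3W}{q}\le\frac{24W}{m}\min\Big\{T,\frac{5W}{\alpha\kappa}\Big\}.$$

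Because $m<n\le T$, the integer $m'=m+1\le\min\{T,2m\}$ violates a condition in line 1. If $U(m',\kappa)>W/128$, the last expression is $O(\Phi_\alpha[U](T))$. If $m'\kappa\ell>W^2/2^{12}$, it is $O(\ell/\alpha)$. ∎

## D Proofs for Kernel Classes

### D.1 Lower bound in Theorem 5.1

Put $\beta=\lambda_0B^2/2\ge1$ and $\mu=L/(4T)$, and define

$$\Delta_1=\Big(\frac{K\beta\mu}{T}\Big)^{1/4},\qquad\Delta_2=\Big(\frac{K\beta}{\alpha T}\Big)^{1/3},\qquad\Delta=2^{-12}\min\{1,\max\{\Delta_1,\Delta_2\}\}.$$

We show that $V^L_\alpha(T)\ge\Delta T/512$. Let

$$\kappa=\mu+\Delta,\qquad d=\lfloor\beta/\Delta^2\rfloor,\qquad n=\lfloor K\kappa/(32\Delta^2)\rfloor,\qquad m=dn\ge\frac{K\beta\kappa}{128\Delta^4}.$$

**The prior.** There are $d$ blocks of $n$ rounds, truncated at round $T$. Each block repeats its own $K$ contexts from Assumption 3. One arm per block, chosen uniformly and independently, costs $\mu$. The other arms and the baseline cost $\kappa$. One further context is reserved for the baseline.

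By Assumption 3, a vector of values $\kappa\mathbf 1+u$ has an interpolant of squared norm at most $(\kappa^2+\|u\|^2)/\lambda_0$. For any baseline value in $[\mu,\kappa]$, this is at most $(\kappa^2+(d+1)\Delta^2)/\lambda_0\le B^2$.

**Bayes regret.** Fix a block and a learner. Let $P_a$ be the law of the block when arm $a$ is the good one, and $P_0$ the law when all arms cost $\kappa$. Let $n_a$ be the expected number of pulls of $a$ under $P_0$, so that $\sum_an_a\le n$.

If $\mu\le\Delta$, coupling gives $\mathrm{TV}(P_0,P_a)\le\Delta n_a$. If $\mu>\Delta$, Pinsker's inequality gives $\mathrm{TV}(P_0,P_a)\le\Delta\sqrt{n_a/\mu}$. In both cases the average over $a$ is at most $1/4$. So in each round the good arm is played with probability at most $1/K+1/4\le3/4$, and the Bayes regret is at least $\Delta/4$ per round.

**Conclusion.** If $2m>T$, this already gives regret $\Delta T/8$. Otherwise the bound on $m$ gives $\Delta_1\le3\Delta$, which forces $\Delta\le2^{-12}\Delta_2$. Then $v=\Delta m/4$ satisfies

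$$v\ge\frac{K\beta\kappa}{512\Delta^3}\ge16\alpha\kappa T,\qquad\frac{v^2}{m\kappa}\ge\frac{K\beta}{2^{11}\Delta^2}\ge2^{14}.$$

Every learner has remaining regret at most $\Delta m=4v$. Lemma 3.2 with $T'=T$ gives regret $\Delta T/512$. Its outer environments have optimal cost $\mu$ and baseline cost $\mu+\Delta/16$ in every round, so $L^*\le L$. ∎

### D.2 Upper bound in Theorem 5.1

An *expert* maps the contexts seen so far to predictions $f_t(a)\in[0,1]$. A set of experts is an *$\varepsilon$-cover* if, for each $h$ and each context sequence, one of them satisfies $|f_t(a)-h_t(a)|\le\varepsilon$ for all $t\le T$ and $a\ge1$.

**Lemma D.1.** *The kernel class has an $\varepsilon$-cover $\mathcal E$ with $\log|\mathcal E|\le N_\varepsilon:=(B/\varepsilon)^2\log(2KT+1)$.*

*Proof.* Let $h$ be the clipping of $\theta$, and go through the $KT$ features $z=k(x_{t,a},\cdot)$ in order, starting from $w=0$. At each feature, while $|\langle w-\theta,z\rangle|>\varepsilon$, replace $w$ by $w-\varepsilon\,\mathrm{sign}(\langle w-\theta,z\rangle)z$. Then predict the clipped value of $\langle w,z\rangle$.

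Each update lowers $\|w-\theta\|^2$ by at least $\varepsilon^2$, so there are at most $B^2/\varepsilon^2$ updates. Take one expert for each possible list of their positions and signs. ∎

**Lemma D.2.** *For all $\varepsilon>0$ and $L'\ge0$, some learner has expected regret $O(\varepsilon m+\sqrt{KL'N_\varepsilon}+KN_\varepsilon)$ in every environment with at most $m\le T$ rounds and $L^*\le L'$.*

*Proof.* Let $A=K+1$ and $\gamma\ge10A$. Theorem 4 of Foster and Krishnamurthy (2021) assigns to each positive vector $\hat u$ a distribution $\pi$ on the $A$ actions such that, for all nonnegative $u$,

$$\langle\pi,u\rangle-\min u\le\frac{5A}{\gamma}\langle\pi,u\rangle+7\gamma\sum_a\pi_a\frac{(\hat u_a-u_a)^2}{\hat u_a+u_a}.\tag{5}$$

It is stated for entries in $[0,1]$ and extends by scaling.

*The learner.* Let $\psi(z)=\mathrm{sign}(z)(|z|-\varepsilon)_+$ and

$$\lambda(r,p)=\frac{\psi(r-p)}{4(r+p+\varepsilon)}\in[-\tfrac14,\tfrac14].$$

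Start with weights $w(f)=1$ on $\mathcal E$. For each arm $a$, the function $p\mapsto\sum_fw(f)\lambda(f_t(a),p)$ is continuous, nonnegative at $0$ and nonpositive at $1$. Let $\hat y_t(a)$ be a root, and put $\hat y_t(0)=c_t$.

Draw $a_t$ from the distribution assigned to $\hat u=\hat y_t+2\varepsilon$. If $a_t\ne0$, put $p=\hat y_t(a_t)$ and multiply each $w(f)$ by $1+\lambda(f_t(a_t),p)(y_t-p)$. The weights stay positive and always sum to $|\mathcal E|$.

*Estimation.* Define

$$e_t(a)=\frac{(|h_t(a)-\hat y_t(a)|-2\varepsilon)_+^2}{h_t(a)+\hat y_t(a)+2\varepsilon}.$$

Abbreviate $h=h_t(a_t)$, and suppose $r=f_t(a_t)$ is within $\varepsilon$ of $h$. Put $s=\psi(r-p)$ and $Z=r+p+\varepsilon$. Then

$$s(h-p)\ge s^2,\qquad|s|\ge(|h-p|-2\varepsilon)_+,\qquad\mathbb E(y_t-p)^2\le h+p\le Z\le h+p+2\varepsilon.$$

Since $1/(1+z)\le1-z+\frac43z^2$ for $|z|\le1/4$,

$$\mathbb E\,\frac1{1+\lambda(r,p)(y_t-p)}\le1-\frac{s^2}{6Z}\le e^{-e_t(a_t)/6}.$$

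Let $\mathcal E_t$ be the set of experts that are $\varepsilon$-accurate through round $t$. It follows that

$$\exp\Big(\tfrac16\sum_{i\le t}e_i(a_i)\Big)\sum_{f\in\mathcal E_t}\frac1{w(f)}$$

is a supermartingale starting at $|\mathcal E|$. The set $\mathcal E_t$ is nonempty, so the last sum is at least $1/|\mathcal E|$. Jensen's inequality gives $\mathbb E\sum_te_t(a_t)\le12N_\varepsilon$.

*Regret.* Let $u_a$ be $2\varepsilon$ plus the projection of $\hat y_t(a)$ onto $[h_t(a)-2\varepsilon,h_t(a)+2\varepsilon]$. Then $h_t(a)\le u_a\le h_t(a)+4\varepsilon$, and the last fraction in (5) is at most $e_t(a)$. Rearranging (5) with $5A/\gamma\le1/2$ gives

$$\langle\pi,h_t\rangle-h^*_t\le8\varepsilon+\frac{10A}{\gamma}h^*_t+14\gamma\langle\pi,e_t\rangle.$$

Sum over $t$ and take $\gamma=\max\{10A,\sqrt{AL'/N_\varepsilon}\}$. ∎

Apply Lemma D.2 with $L'=\min\{L,m\kappa\}$ and the best $\varepsilon$, or play the baseline if $m\kappa$ is the smaller bound. The resulting $U$ satisfies

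$$\sup U=\tilde O\big((KL)^{1/4}(BT)^{1/2}+K^{1/3}(BT)^{2/3}\big).$$

Since $\min\{m\kappa,KN_\varepsilon\}\le\sqrt{Km\kappa N_\varepsilon}$, we also have $U(m,\kappa)=O(\varepsilon m+\sqrt{Km\kappa N_\varepsilon})$ for every $\varepsilon$. If the first summand is larger, the term in (2) is $O(\varepsilon T)$. Otherwise it is $O(KN_\varepsilon/\alpha)$. Choosing $\varepsilon^3=KB^2/(\alpha T)$ gives

$$\Phi_\alpha[U](T)=\tilde O\big((K/\alpha)^{1/3}(BT)^{2/3}\big).$$

Theorem 4.1 completes the proof, because regret is at most $T$ and $\min\{T,1/\alpha\}\le T^{2/3}\alpha^{-1/3}$. ∎

### D.3 Proof of Corollary 5.2

The lower bound is Section D.1 with $\mu=0$.

For the upper bound, let $h$ be the clipping of $\theta$. Predict $c_t$ for the baseline and $\hat y=\mathrm{clip}\langle w,z\rangle$ for an arm with feature $z$, starting from $w=0$. After playing an arm, update $w'=w-\eta(\hat y-y_t)z$ with $\eta\le1$. Clipping is monotone and $1$-Lipschitz, so

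$$\mathbb E\|w'-\theta\|^2\le\|w-\theta\|^2-\eta(\hat y-h_t(a_t))^2+\eta^2h_t(a_t).$$

Since $L^*=0$, the expected regret is $R=\mathbb E\sum_th_t(a_t)$. The expected total squared error is therefore at most $B^2/\eta+\eta R$.

Inverse gap weighting over $A=K+1$ actions has per-round regret at most $2A/\gamma$ plus $\gamma/4$ times the expected squared error (Foster and Rakhlin, 2020, Lemma 3). With $\eta=2/\gamma$ this gives $R\le4AT/\gamma+\gamma^2B^2/4$. Take $\gamma=2(AT/B^2)^{1/3}\ge2$. ∎

### D.4 Proof of Proposition 5.3

Let

$$d=\lceil C_1(\alpha T\log^2T)^{2/3}\rceil,\qquad n=\lfloor c_1d^2/\log^2T\rfloor,\qquad g=\frac1{16\sqrt d}.$$

We choose $c_1$ small, then $C_1$ large, then $c$ small. The hypotheses then give $g\sqrt n\ge16$, $gn>2\alpha T$ and $n\le T/32$.

Draw $\theta,\xi_1,\dots,\xi_T$ independently and uniformly from $\{\pm1\}^d$. Put $s_t=\langle\theta,\xi_t\rangle/(4d)$. The arm costs $\frac12+g+s_t$ and the baseline costs $\frac12$. This is realized by the arm context $(1,1,\xi_t/\sqrt d)/\sqrt3$, the baseline context $(1,0,0)/\sqrt3$, and the parameter $\sqrt3\,(\frac12,g,\theta/(4\sqrt d))$, whose norm is below $1$.

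**Few pulls reveal little.** Let $\tau$ be the time of the $n$-th pull of the arm, or $T$ if there is none. Let $\bar\theta_t$ be the posterior mean of $\theta$. Compare with the law in which the arm always costs $\frac12+g$. The mutual information $\mathcal I$ between $\theta$ and the history up to $\tau$ satisfies

$$\mathcal I\le5n\,\mathbb E\max_ts_t^2=O\Big(\frac{n\log T}{d}\Big)=O\Big(\frac{c_1d}{\log T}\Big).$$

Independence of the coordinates of $\theta$ and Pinsker's inequality give $\mathbb E\|\bar\theta_\tau\|^2\le2\mathcal I$. By Doob's inequality, for small $c_1$, with probability at least $15/16$,

$$\max_{t\le\tau}\|\bar\theta_t\|^2\le\frac d{128\log(16T)}.$$

Whenever $\bar\theta_{t-1}$ obeys this bound, Hoeffding's inequality shows that $\bar s_t=\langle\bar\theta_{t-1},\xi_t\rangle/(4d)$ is below $-g/2$ with conditional probability at most $1/(16T)$. So with probability at least $7/8$, we have $\bar s_t\ge-g/2$ for all $t\le\tau$.

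**Many pulls are unsafe.** Over the pulls up to $\tau$, the sum $\sum(s_t-\bar s_t)$ is the difference of two martingales. One centers $y_t$ given the history and current context, and the other also conditions on $\theta$. Each has variance at most $n/4$. So the sum is at least $-4\sqrt n$ with probability at least $15/16$.

On these events, $n$ pulls would incur excess cost at least $gn/2-4\sqrt n\ge gn/4>\alpha T/2$, violating (1). A safe learner therefore makes fewer than $n$ pulls with probability at least $3/4$.

**Regret.** The $s_t$ are i.i.d. and symmetric, with $\mathbb Es_t^2=16g^2$ and $\mathbb Es_t^4\le3(\mathbb Es_t^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(s_t\le-2g)\ge3/32$. So with probability at least $1/2$, the arm beats the baseline by at least $g$ in at least $\lfloor3T/32\rfloor$ rounds.

With probability at least $1/4$ this happens and there are fewer than $n$ pulls. The regret is then at least $gT/16$, which is of order $T^{2/3}(\alpha\log^2T)^{-1/3}$. Some $\theta$ has at least the average expected regret. ∎
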